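# Stochastic bandits with redundant attributes: when is redundancy free?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose arms are lists of $d$ categorical attributes and whose mean reward depends on at most $s$ of them. The learner knows $s$, but not which attributes matter. An oracle that is handed $s$ attributes containing the relevant ones pays a Lai–Robbins regret $C_{\rm or}\log T$. We let $d$ grow arbitrarily with the horizon $T$ and assume that the best setting of the relevant attributes is unique. We prove that the oracle's constant is attainable if and only if $s$ overestimates the number of relevant attributes by at most one, or $\log d=o(\log T)$. We also characterize the best constant achievable uniformly in $d$, and attain it with a single anytime strategy. This strategy locates the relevant attributes using only the suboptimal pulls that it would need anyway, up to lower-order terms. The remaining price comes from ruling out interactions between two or more attributes that appear redundant.

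## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects an arm and observes a random reward. Lai and Robbins [1985] showed that, without structure, every suboptimal arm must be tried on the order of $\log T$ times. This is prohibitive when an arm is a combination of many attributes. Often, however, only a few attributes affect the reward [Bergstra and Bengio, 2012]. We ask what the others cost.

Formally, write $[n]=\{1,\dots,n\}$, fix integers $c\ge2$ and $s\ge1$, and let the set of arms be $[c]^d$ with $d\ge s$. Pulling $x$ returns an independent reward with law $\nu_{f(x)}$.

**Assumption 1.** The laws $\nu_y$ form a one-dimensional natural exponential family with open parameter set, indexed by the mean $y$. All means lie in a known compact interval $J$ of the mean domain. We write $\mathrm{kl}(y,y')=\mathrm{KL}(\nu_y\|\nu_{y'})$.

**Definition 1** (Table and regret). *A table is a map $g:[c]^r\to J$, with $r\le s$, that depends on each of its coordinates. Its slack is $k=s-r$. Set $\mu_*=\max g$ and $\Delta_z=\mu_*-g(z)$. A choice of distinct relevant attributes $j_1,\dots,j_r\in[d]$ gives the instance $f(x)=g(x_{j_1},\dots,x_{j_r})$. The regret of a strategy pulling $x_1,x_2,\dots$ is*
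$$\mathcal R(T,g,d)=\max_{j_1,\dots,j_r}\ \mathbb E_f\sum_{t=1}^T\big(\mu_*-f(x_t)\big).$$
*The table is regular if $r\ge1$, it has a unique maximizer $z_*$, and $\mu_*<\max J$.*

The learner knows $c,s,d$. It knows neither $r$, nor $g$, nor the relevant attributes.

**Regret lower bounds overview.** An oracle that knows $s$ attributes containing the relevant ones faces an unstructured bandit with $c^s$ arms. Its Lai–Robbins constant is
$$C_{\rm or}(g)=c^k\sum_{z:\Delta_z>0}\frac{\Delta_z}{\mathrm{kl}(g(z),\mu_*)}.$$
The theory of structured bandits [Graves and Lai, 1997, Combes et al., 2017] fixes the arm set and lets $T\to\infty$. In that limit the effect of $d$ disappears into the remainder. We therefore let the dimension vary.

**Definition 2** (Consistency). *A strategy, which may know $T$, is consistent along $(d_T)$ if $\mathcal R(T,g,d_T)=o(T^a)$ for every table $g$ and every $a>0$.*

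**Existing strategies.** Redundant attributes are the motivating example of Pesquerel, Saber and Maillard [2021]. They observe that each mean is shared by at least $q=c^{d-s}$ arms, and their strategy `IMED-EC` divides the unstructured constant by $q$. This gives exactly $C_{\rm or}$ for fixed $d$. But `IMED-EC` first pulls all $c^d$ arms, so its guarantee is empty once $d\ge\log_cT$.

Subsampling the arms removes the dependence on $d$. For bounded rewards, de Heide et al. [2021] obtain regret $O(c^s\Delta^{-1}\log(1/\Delta)\log T)$, where $\Delta$ is the smallest gap. Zhu and Nowak [2020] and Ji et al. [2026] determine minimax rates with many optimal arms up to logarithmic factors. Tyagi and Gärtner [2013] prove worst-case bounds for continuous arms with few relevant coordinates, using random partitions of the coordinates, a device that we borrow. These results do not identify the optimal instance-dependent constant when $d$ is large.

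**Goal.** We want to know whether the gain found by Pesquerel et al. survives when there are far more arms, or even far more attributes, than rounds.

**Outline and contributions.** Section 2 defines a constant $C_\infty$ and states the lower bounds. Section 3 introduces the strategy `Test-and-Split`, and Section 4 states its guarantee. Together they give the following optimal coefficients of $\log T$ for every regular table.

| Slack | $\log d=o(\log T)$ | $d\ge T^\alpha$, $\alpha>0$ | $d\ge T$ |
|---|---|---|---|
| $k\le1$ | $C_{\rm or}$ | $C_{\rm or}$ | $C_{\rm or}$ |
| $k\ge2$ | $C_{\rm or}$ | in $(C_{\rm or},C_\infty]$ | $C_\infty$ |

All proofs are in the appendices.

## 2 A regret lower bound with free and costly regimes

The learner must establish that each apparently bad setting of the relevant attributes stays bad however $k$ further, unknown, attributes are set. We measure the speed of this task by the growth rate of an e-value [Grünwald et al., 2024].

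For $v\in J$, let $\mathcal H_k(v)$ be the set of functions $h:[c]^{\mathbb N}\to J$ that depend on at most $k$ attributes and satisfy $\max h\ge v$.

**Definition 3** (Probe). *A $k$-probe of level $v$ is a randomized adaptive procedure that makes $\tau$ pulls in $[c]^{\mathbb N}$ and outputs $W>0$, with*
$$\mathbb E_h W\le1\quad\text{for all }h\in\mathcal H_k(v).$$
*We require $1\le\tau\le b$ and $|\log W|\le b$ for some constant $b$, called its size. Its rate at $u$ is $\mathbb E_u[\log W]/\mathbb E_u[\tau]$, where $\mathbb E_u$ refers to the constant function $u$.*

Let $I_k(u,v)$ be the supremum of these rates. For regular $g$, define
$$C_\infty(g)=\sum_{z\ne z_*}\frac{\Delta_z}{I_k(g(z),\mu_*)}.$$

**Lemma 1.** *For $u<v$ in $J$, we have $0<I_k(u,v)\le c^{-k}\mathrm{kl}(u,v)$, with equality on the right if $k\le1$. For unit-variance Gaussian rewards, $I_k(u,v)\ge c^{-k}\mathrm{kl}(u,v)/(1+v-u)^2$.*

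**Theorem 1** (Asymptotic lower bound). *Let $g$ be regular, take a strategy consistent along $(d_T)$, and put $L=\liminf_T\mathcal R(T,g,d_T)/\log T$.*

1. *Always, $L\ge C_{\rm or}(g)$.*
2. *If $k\ge2$ and $d_T\ge T^\alpha$ with $\alpha\in(0,1]$, then*
$$L\ge\max\Big\{(1+\varepsilon)C_{\rm or}(g),\ \frac{\alpha c^{k-2}}{\log c}\sum_z\Delta_z\Big\},$$
*where $\varepsilon>0$ does not depend on the strategy.*
3. *If $d_T\ge T$, then $L\ge C_\infty(g)$.*

*The same statements hold along any subsequence of horizons.*

Every confusing instance in the proof uses only the $r$ true attributes and at most $k$ others. The theorem therefore also applies to a learner who is shown the relevant attributes, but is not told that there are no others.

**Free regime.** If $k\le1$, then $C_\infty=C_{\rm or}$. The $c$ constant assignments try every value of any single attribute, so one hidden attribute can be ruled out without knowing which it would be.

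**Costly regime.** If $k\ge2$, the evidence must be spread over all values of all pairs of attributes. With $O(\log T)$ suboptimal pulls, the pairwise log-likelihood ratios form a matrix of rank $O(\log T)$. An inequality of Welch [1974] and Alon [2009] then forces this evidence to be uneven. The loss has no universal bound: for Gaussian rewards with all gaps at least $\Delta$, part 2 gives $L/C_{\rm or}\ge\alpha\Delta^2/(2c^2\log c)$.

## 3 Testing and splitting for bandits with redundant attributes

**Lemma 2** (Library). *For each $k$ there is a sequence of $k$-probes such that, for all $u<v$ in $J$, the supremum of the rates at $u$ of its members of level strictly below $v$ equals $I_k(u,v)$.*

Fix such libraries. The strategy runs in epochs $m=1,2,\dots$, with parameters
$$\eta_m=m^{-1/2},\qquad M_m=\lceil e^m\rceil,\qquad L_m=\lceil\exp(m^2/2-m^{3/2})\rceil .$$
To *measure* an arm is to average $m^4$ fresh rewards and project the result onto $J$. A *cube* is a set of arms obtained by fixing some attributes. A probe is run on a cube by letting it choose the free attributes and ignoring its other choices.

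A *candidate* consists of disjoint *buckets* $B_1,\dots,B_\rho\subseteq[d]$, with $\rho\le s$, and an arm $\hat x$ that takes a constant value $\hat z_i$ on each $B_i$. For $z\in[c]^\rho$, *cell* $z$ is the cube that fixes all attributes of $B_i$ to $z_i$, for every $i$. Cell $\hat z$ is the *central cell*. Let $z^{(i)}$ be $\hat z$ with its $i$-th coordinate increased by one modulo $c$.

**`Build`.** Draw $m^3$ independent uniform maps $\varphi:[d]\to[s]$. For each, measure the arms $y\circ\varphi$, $y\in[c]^s$. Call $i\in[s]$ active if two vectors $y$ differing only at $i$ have measurements more than $2\eta_m$ apart. Keep a map with the most active coordinates. Return its buckets $\varphi^{-1}(i)$, for $i$ active, and its best measured arm.

**`Certify`$(k,v)$, on a cube.** A member of the $k$-th library is eligible if its index and size are at most $\log m$ and its level is at most $v$. Fail if none is eligible. Otherwise run each eligible probe $\lceil\sqrt m\rceil$ times, and keep one maximizing $\sum\log W/\sum\tau$.

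In a second stage, repeat that probe afresh. Succeed after the first repetition at which both of the following hold:

- the product of the second-stage outputs is at least $e^m$;
- if $k\ge1$, the $N$ second-stage rewards have an average $\bar Y<v$ with $N\,\mathrm{kl}(\bar Y,v)\ge2m+2\log m$.

Fail if $m^2$ pulls in total are made without success.

**`Test`, on a candidate.**

1. Measure $\hat x$, obtaining $\hat v$. All calls below are to `Certify`$(s-\rho,\hat v-\eta_m)$.
2. Certify every cell $z\ne\hat z$, with one exception. If $\rho<s$, treat each cell $z^{(i)}$ as follows instead. Assign the attributes of $B_i$ independently and uniformly to $M_m$ parts, possibly empty. For each part, call `Certify` on the cube that fixes this part to $z^{(i)}_i$ and agrees with $\hat x$ on the rest of the buckets. Cell $z^{(i)}$ counts as certified if some part succeeds.
3. Fail if some cell is not certified. Otherwise, if $\rho<s$, replace each $B_i$ by its first successful part.
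4. Measure $m^3$ independent uniform arms of the new central cell. Pass if all results are within $2\eta_m$ of $\hat v$, and fail otherwise.

> **Algorithm 1** `Test-and-Split`
>
> **for** $m=1,2,\dots$ **do**
>
> 1. If there is a candidate, `Test` it.
> 2. If there is none, or the test failed, `Build` a new one.
> 3. Pull its arm $\hat x$ for $L_m$ rounds.

**Intuition.** A probe cannot detect an unnoticed relevant attribute inside a bucket, because all attributes of a bucket move together. Splitting into $e^m$ parts makes such hiding as unlikely as a false certification.

Splitting multiplies the number of pulls by about $e^m$, but it adds no regret when the candidate is correct. All parts except one change only redundant attributes of an optimal arm. The remaining part performs exactly the experiment that cell $z^{(i)}$ required. This is a bandit counterpart of pulse-position coding on a channel with a zero-cost input [Verdú, 1990].

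## 4 Regret analysis

**Theorem 2** (Dimension-free upper bound). *`Test-and-Split` satisfies $\sup_{d\ge s}\mathcal R(T,g,d)=O(\log^4T)$ for every table $g$. For every regular table,*
$$\limsup_{T\to\infty}\ \sup_{d\ge s}\ \frac{\mathcal R(T,g,d)}{\log T}\le C_\infty(g).$$

The strategy is thus consistent along every sequence $(d_T)$. By Theorem 1, its constant cannot be improved uniformly in $d$. A simpler strategy handles small dimensions.

**Proposition 1.** *If $\log d_T=o(\log T)$, a strategy that knows $T$ achieves $\mathcal R(T,g,d_T)\le(C_{\rm or}(g)+o(1))\log T$ for every table $g$.*

**Theorem 3** (When redundancy is free). *Let $g$ be regular and let $d_T\ge s$ be any sequence. There is a strategy consistent along $(d_T)$ with $\mathcal R(T,g,d_T)\sim C_{\rm or}(g)\log T$ if and only if*
$$k\le1\qquad\text{or}\qquad\log d_T=o(\log T).$$

*Proof.* Sufficiency follows from Theorem 2 with Lemma 1, or from Proposition 1, together with Theorem 1(1). If both conditions fail, then $k\ge2$ and $d_T\ge T^\alpha$ along a subsequence, for some $\alpha\in(0,1]$. Theorem 1(2) applies. ∎

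**Discussion.** `Test-and-Split` matches a lower bound that holds even when the relevant attributes are revealed. Finding them therefore adds nothing to the optimal dimension-free constant, whatever the slack.

For $k\ge2$, Theorems 1 and 2 imply $C_\infty>C_{\rm or}$ on every regular table. The difference is relatively small when the gaps are small compared with the noise. For unit-variance Gaussian rewards, Lemma 1 gives
$$c^k\sum_{z\ne z_*}\frac2{\Delta_z}\ <\ C_\infty(g)\ \le\ c^k\sum_{z\ne z_*}\frac{2(1+\Delta_z)^2}{\Delta_z}.$$

## 5 Conclusion

Arbitrarily many redundant attributes are free to first order exactly when the bound $s$ is loose by at most one. Otherwise they have a price as soon as their number is polynomial in $T$.

Some questions remain. For $k\ge2$, the constant $C_\infty$ is variational, our optimal library is not constructive, and the exact constant at $d=T^\alpha$ with $0<\alpha<1$ is undetermined. Tables with several maximizers have a sharp bound only in the regime of Proposition 1. The remainder in Theorem 2 is independent of $d$, but we have not optimized it.

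## A Notations and properties of probes

Constants $C,\kappa>0$ may change between lines. They may depend on $c,s,g,J$ and the family, but never on $d$ or on the position of the relevant attributes.

We use standard properties of exponential families. The law $\nu_y$ is stochastically increasing in $y$, and $\mathrm{kl}(y,y')\le C(y-y')^2$ on $J$. Extend $\mathrm{kl}(\cdot,v)$ to $\mathbb R$ as the Cramér transform of $\nu_v$. If $\bar Y_n$ averages $n$ samples of $\nu_y$, then for $\eta\le1$ and $v\le y$ in $J$, Chernoff's bound gives
$$\mathbb P(|\bar Y_n-y|>\eta)\le2e^{-\kappa n\eta^2},\qquad \mathbb P\big(\bar Y_n<v,\ n\,\mathrm{kl}(\bar Y_n,v)\ge a\big)\le e^{-a}.\tag{1}$$

**Proof of Lemma 1.** Put $D=\mathrm{kl}(u,v)$.

*Upper bound.* Given a probe, some pattern $w\in[c]^k$ on the first $k$ attributes receives at most $c^{-k}\mathbb E_u\tau$ pulls in expectation. Let $h$ equal $v$ on this pattern and $u$ elsewhere. The Donsker–Varadhan inequality and the chain rule give
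$$\mathbb E_u\log W\le\mathrm{KL}(\mathbb P_u\|\mathbb P_h)+\log\mathbb E_hW\le c^{-k}D\,\mathbb E_u\tau .$$

*Equality for $k\le1$.* Use one arm if $k=0$, and the $c$ constant arms if $k=1$. One of these $c^k$ arms maximizes any given $h\in\mathcal H_k(v)$. Fix $u'\in(u,v)$, pull each arm $n$ times, and output
$$W=\tfrac12+\tfrac12e^{n\,\mathrm{kl}(u',v)}\,\mathbb 1\{\text{all averages are at most }u'\}.$$
This is a probe by (1). Its rate at $u$ tends to $c^{-k}\mathrm{kl}(u',v)$ as $n\to\infty$. Let $u'\downarrow u$.

*Positivity.* We use a one-sided sequential test, as in quickest search [Lai et al., 2011]. Draw a uniform arm and pull it repeatedly, obtaining $Y_1,Y_2,\dots$. Set $X_t=\log(d\nu_u/d\nu_v)(Y_t)$. Let $\sigma$ be the first time at which the partial sum of the $X_t$ is positive, and let $H$ be that sum.

Under $\nu_u$ the drift is $D>0$, so $\mathbb E_u\sigma<\infty$ and $\mathbb E_uH=D\,\mathbb E_u\sigma$. Under $\nu_v$, the probability of $\{\sigma<\infty\}$ equals $\mathbb E_ue^{-H}=:1-\theta$, with $\theta\in(0,1)$. It is no larger for larger means, since $X_t$ decreases in $Y_t$.

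Under $h\in\mathcal H_k(v)$, the drawn arm has mean at least $v$ with probability at least $c^{-k}$. Hence $\mathbb P_h(\sigma<\infty)\le1-c^{-k}\theta$, and for $\delta\in(0,1)$,
$$\tau=\min(\sigma,n),\qquad W=\delta+(1-\delta)\frac{\mathbb 1\{\sigma\le n\}}{1-c^{-k}\theta}$$
define a probe. Letting $n\to\infty$ and then $\delta\to0$ gives
$$I_k(u,v)\ge c^{-k}D\,\theta/\mathbb E_uH>0 .$$

*Gaussian case.* Put $\Delta=v-u$ and take expectations under $\nu_u$, so that $X_t\sim\mathcal N(\Delta^2/2,\Delta^2)$. Given $\sigma$ and the preceding partial sum $-a\le0$, the variable $H$ has the law of $X_1-a$ conditioned on $X_1>a$. A Gaussian has decreasing mean residual life, so for all $y\ge0$,
$$\mathbb E(H-y)_+\le\mathbb E[X_1\mid X_1>0]\,\mathbb P(H>y)\le(\Delta^2/2+\Delta)\,\mathbb P(H>y).$$
Integrating in $y$ gives $\mathbb EH^2\le(\Delta^2+2\Delta)\mathbb EH$. By Cauchy–Schwarz,
$$\theta\ge\mathbb E\frac H{1+H}\ge\frac{(\mathbb EH)^2}{\mathbb EH+\mathbb EH^2}\ge\frac{\mathbb EH}{(1+\Delta)^2}.\qquad∎$$

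**Proof of Lemma 2.** For a fixed probe, Pinsker's inequality shows that $\mathbb E_hW$, $\mathbb E_h\log W$ and $\mathbb E_h\tau$ are Lipschitz in $h$ for the supremum norm, with some constant $K$.

Let the probe have level $v$, and let $v'<v$ be in $J$. Every $h\in\mathcal H_k(v')$ is within $v-v'$ of $\min(h+v-v',\max J)\in\mathcal H_k(v)$. Dividing $W$ by $1+K(v-v')$ therefore gives a probe of level $v'$, whose rate tends to the original rate as $v'\uparrow v$. Conversely, every probe of level $v'$ is valid at level $v$. So rational levels $v'<v$ suffice to approach $I_k(u,v)$.

For each rational level, the rates, as functions of $u$, form a subset of the separable space of continuous functions on $J$. Choose countably many probes whose rates are dense in that subset, and enumerate the union over levels. ∎

For $k\le1$, the explicit probes in the proof of Lemma 1, with rational $u'$ and rational level, already form such a library.

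## B Proof of the regret lower bound

Fix the relevant attributes and $z\ne z_*$, and put $u=g(z)$. Let $Z$ be a cube on which the relevant attributes are fixed to $z$. Write $N$ for the number of pulls in $Z$ up to time $T$, and let $E=\{N\le n\}$ for some $n=O(\log T)$.

Suppose that an instance $f'$ agrees with $f$ outside $Z$, satisfies $\max f'>\mu_*$, and has a table belonging to a fixed finite list. On $E$, the regret under $f'$ is at least $(T-n)(\max f'-\mu_*)$. Consistency gives, uniformly over such $f'$,
$$\mathbb P_{f'}(E)\le T^{-1+o(1)}.\tag{2}$$

For parts 1 and 2, fix $v\in J$ with $v>\mu_*$ and put $D=\mathrm{kl}(u,v)$. Let $x^t$ and $Y_t$ be the arm and the reward at the $t$-th pull in $Z$, and set $\ell_t=\log(d\nu_v/d\nu_u)(Y_t)$. Under $f$, the $\ell_t$ are the initial terms of an i.i.d. sequence of mean $-D$. By the strong law of large numbers, with probability tending to one,
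$$E\ \text{ implies }\ -\textstyle\sum_{t\le N}\ell_t\le nD+o(\log T).\tag{3}$$

**Proof of part 1.** Let $Z$ fix $k$ further attributes, and let $f'$ raise all of $Z$ to $v$. Take $n=\lfloor(1-\delta)\log T/D\rfloor$ with $\delta\in(0,1)$. Since $\mathbb P_{f'}(E)=\mathbb E_f[\mathbb 1_E\exp\sum_{t\le N}\ell_t]$, (2) and (3) give $\mathbb P_f(E)\to0$. Thus $\mathbb E_fN\ge(1-o(1))n$. Sum over the $c^k$ disjoint cubes for each $z$, then let $\delta\to0$ and $v\downarrow\mu_*$. ∎

**Proof of part 2.** Let $Z$ fix $k-2$ further attributes, leaving $d'=d_T-s+2$ free ones. For free attributes $i,j$ and $w\in[c]^2$, define
$$G_w(i,j)=\sum_{t\le N}\ell_t\,\mathbb 1\{(x^t_i,x^t_j)=w\},\qquad V=\operatorname*{avg}_{i\ne j}\ \sum_we^{G_w(i,j)} .$$
For $i\ne j$, $e^{G_w(i,j)}$ is the likelihood ratio of the instance that raises $\{x\in Z:(x_i,x_j)=w\}$ to $v$. This instance depends on at most $s$ attributes. By (2),
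$$\mathbb E_f[V\mathbb 1_E]\le T^{-1+o(1)}.\tag{4}$$

*Parameters.* Let $\beta=2c^2/\mathrm{kl}(u,\mu_*)$. Choose $\gamma\in(0,1]$ small enough that, for every $z\neq z_*$,
$$64e^2c^4\gamma(\gamma+\beta)\le1,\qquad2\gamma\log\big(e(1+\beta/\gamma)\big)\le\alpha/2 .$$
Set $\varepsilon=\gamma/4$, $n=\lfloor(1+\varepsilon)c^2\log T/D\rfloor$ and $p=\lceil\gamma\log T\rceil$. For large $T$ we have $n\le\beta\log T$, $p\le2\gamma\log T$, and
$$Q:=\binom{n+p}p\le\big(e(1+\beta/\gamma)\big)^p\le T^{\alpha/2}\le d'/2 .$$

*A rank inequality.* Work on $E$. Put $\Lambda=-c^{-2}\sum_{t\le N}\ell_t$ and $H(i,j)=G_{(1,2)}(i,j)+\Lambda$. The $c^2$ numbers $G_w(i,j)+\Lambda$ sum to zero, so the largest is at least $|H(i,j)|/c^2$. Therefore
$$V\ge e^{-\Lambda}\operatorname*{avg}_{i\ne j}\exp\big(|H(i,j)|/c^2\big).\tag{5}$$

The matrix $H$ has all diagonal entries equal to $\Lambda$ and is a sum of at most $n+1$ matrices of rank at most one. By the multinomial expansion, its entrywise $p$-th power $A$ has rank at most $Q$. Every square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$. Removing the diagonal gives
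$$\operatorname*{avg}_{i\ne j}H(i,j)^{2p}\ge\Lambda^{2p}\,\frac{d'^2/Q-d'}{d'(d'-1)}\ge\frac{\Lambda^{2p}}{2Q}.\tag{6}$$

*First bound.* By (3), outside an event of vanishing probability, $\Lambda\le(1+2\varepsilon)\log T$ on $E$. We claim that then $V\ge T^{-1+\varepsilon}$ for large $T$.

If $\Lambda\le(1-\varepsilon)\log T$, this follows directly from (5). Otherwise $\Lambda\ge\frac12\log T$. Using $e^{|y|}\ge(y/2p)^{2p}$ and (6),
$$\operatorname*{avg}_{i\ne j}e^{|H(i,j)|/c^2}\ge\frac1{2Q}\Big(\frac\Lambda{2pc^2}\Big)^{2p}\ge\frac12\Big(\frac1{64ec^4\gamma(\gamma+\beta)}\Big)^p\ge\frac{T^\gamma}2 .$$
By (5), $V\ge\frac12T^{-1+2\varepsilon}$, which proves the claim.

Now (4) gives $\mathbb P_f(E)\to0$. Sum $\mathbb E_fN\ge(1-o(1))n$ over the $c^{k-2}$ disjoint cubes for each $z$. Since $\varepsilon$ does not depend on $v$, letting $v\downarrow\mu_*$ yields $L\ge(1+\varepsilon)C_{\rm or}$.

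*Second bound.* Take instead $n=\lfloor\alpha'\log T/\log c\rfloor$ with $0<\alpha'<\alpha$. On $E$, the columns $(x_i^t)_{t\le N}$ take at most $c^n$ values. The fraction of pairs $i\ne j$ with equal columns is thus at least $c^{-n}-1/d'\ge T^{-\alpha'}/2$ for large $T$. For these pairs $G_{(1,2)}(i,j)=0$, so $V\ge T^{-\alpha'}/2$. Again (4) gives $\mathbb P_f(E)\to0$. Sum over the cubes and let $\alpha'\uparrow\alpha$. ∎

**Proof of part 3.** We turn the strategy into a probe. Assume $L<\infty$ and pass to a subsequence attaining $L$. Let $Z$ fix only the relevant attributes. Then $\mathbb E_fN\le K\log T$ for some $K$. Fix $A>K$ and $\delta\in(0,1)$, and set $n=\lfloor A\log T\rfloor$.

*Simulation.* Draw independent uniform redundant attributes $\psi(j)$, $j\in\mathbb N$, and simulate the strategy for $T$ rounds. When it requests $x\notin Z$, generate a reward from $\nu_{f(x)}$. When it requests $x\in Z$, pull the actual arm $(x_{\psi(j)})_{j\in\mathbb N}$ and return that reward. Abort at the $(n+1)$-th request in $Z$, and accept if the simulation ends without aborting.

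Under the constant function $u$, this reproduces the run on $f$. By Markov's inequality, it accepts with probability at least $1-K/A$.

*Validity on a grid.* Let $\eta>0$. Take a finite grid in $J$ that avoids $\mu_*$ and such that every point of $J$ rounds up to a grid point within distance $\eta$. This is possible because $\mu_*<\max J$. Round $h\in\mathcal H_k(\mu_*)$ up to $h'$, so that $\max h'>\mu_*$.

Except with probability $k^2/(d_T-r)=O(1/T)$, the map $\psi$ is injective on the attributes of $h'$. In that case the simulation under $h'$ is a run on an instance covered by (2). Hence $\mathbb P_{h'}(\text{accept})\le T^{-1+o(1)}$, uniformly in $h$.

*Validity for all $h$.* For $p>1$, let
$$\omega=\frac1p\sup_{y,y'\in J,\ |y-y'|\le\eta}\log\int\Big(\frac{d\nu_y}{d\nu_{y'}}\Big)^pd\nu_{y'} .$$
For fixed $p$, Assumption 1 gives $\omega\to0$ as $\eta\to0$. There are at most $n$ pulls, so Hölder's inequality yields
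$$\mathbb P_h(\text{accept})\le\mathbb P_{h'}(\text{accept})^{1-1/p}e^{n\omega}.$$
Choose $p$ large and then $\eta$ small. For large $T$, the right side is at most $T^{-1+\delta}$ for all $h\in\mathcal H_k(\mu_*)$.

*Conclusion.* Add one ignored pull to ensure $\tau\ge1$. Then $W=\frac12+\frac12T^{1-\delta}\mathbb 1\{\text{accept}\}$ defines a $k$-probe of level $\mu_*$, and so
$$I_k(u,\mu_*)\,(\mathbb E_fN+1)\ge(1-K/A)(1-\delta)\log T-\log2 .$$
Divide by $\log T$ and let $T\to\infty$, then $A\to\infty$ and $\delta\to0$. Summing over $z$ with weights $\Delta_z$ gives $L\ge C_\infty$. ∎

## C Proof of the regret upper bound

We first analyze `Certify`, then show that wrong candidates rarely survive, and finally add up the regret.

**Lemma 3** (Certification). *Run `Certify`$(k,v)$ in epoch $m$ on a cube with mean function $h$.*

*(a) If $h$ depends on at most $k$ attributes and $\max h\ge v$, it succeeds with probability at most $e^{-m}$.*

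*(b) If $k\ge1$ and $h$ is a constant at least $v$, it succeeds with probability at most $e^{-2m}$.*

*(c) Fix $u<\mu_*$ and $0<I'<I_k(u,\mu_*)$. If $h\equiv u$, then with probability $1-O(m^{-10})$ it succeeds within $(1+o(1))m/I'$ pulls, uniformly in $v\in[\mu_*-2\eta_m,\mu_*]$.*

*Proof.* For (a), given the first stage, the product of the outputs is a nonnegative supermartingale starting at one. Ville's inequality applies. For (b), apply (1) to each of the at most $m^2$ values of $N$.

For (c), fix $I''$ with $I'<I''<I_k(u,\mu_*)$. By Lemma 2, some fixed probe with rate above $I''$ is eligible for all large $m$.

Consider any fixed number, at least $\sqrt m$, of repetitions of an eligible probe. By Hoeffding's inequality, the averages of $\log W$ and $\tau$ are within $(\log m)^{-2}$ of their means, except with probability at most $4\exp(-\sqrt m/(2\log^6m))$. Since $\tau\ge1$ and $|\log W|\le\log m$, the empirical rate is then within $o(1)$ of the true rate. So, with the required probability, the first stage keeps a probe of rate at least $I''$. It uses $O(\sqrt m\log^2m)$ pulls.

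Let $t\in[1,\log m]$ be the expected length of the kept probe. Apply the same bound to $\lceil m/(I't)\rceil$ repetitions. They use $N=(1+o(1))m/I'$ pulls, and their log-outputs sum to at least $(I''-o(1))m/I'\ge m$.

By (1) and a union bound over $N$, we also have $|\bar Y-u|\le m^{-1/4}$ with the required probability. If $k\ge1$, Lemma 1 gives $I'<\mathrm{kl}(u,\mu_*)/2$. Hence $\bar Y<v$ and $N\,\mathrm{kl}(\bar Y,v)\ge2m+2\log m$ for large $m$. ∎

Call a candidate:

- *good* if all arms of its central cell are optimal;
- *separating* if each bucket contains exactly one relevant attribute;
- *sound* if it is both good and separating.

A measurement is *accurate* if its error is at most $\eta_m$. By (1), all measurements of epoch $m$ are accurate except with probability $Ce^{-\kappa m^3}$. In the next two proofs, $m$ is large enough that distinct values of $g$ differ by more than $4\eta_m$. Smaller $m$ are absorbed into $C$.

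**Lemma 4** (Construction). *`Build` returns a sound candidate with probability at least $1-Ce^{-\kappa m^3}$.*

*Proof.* Each map is injective on the relevant attributes with probability at least $s!/s^s$. We may thus assume that some drawn map is injective on them, and that all measurements are accurate.

A coordinate is then active exactly when $y\mapsto f(y\circ\varphi)$ depends on it. An injective map has $r$ active coordinates and any other map has fewer, so the kept map is injective. Its buckets contain one relevant attribute each, none lies outside them, and its best measured arm is optimal. ∎

**Lemma 5** (One test). *In epoch $m$, conditionally on the past:*

*(a) the probability that the test passes while $f$ is not constant on the new central cell is at most $Ce^{-\kappa m^3}$;*

*(b) for an unsound candidate, the probability that the test passes and no relevant attribute leaves the buckets is at most $Ce^{-m}$.*

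*Proof.* For (a), at least a fraction $c^{-s}$ of that cell has a mean different from $f(\hat x)$. With accurate measurements, the test passes only if all $m^3$ sampled arms miss this set.

For (b), note that the new central cell contains the old one. By (a), we may assume that $f$ equals $f(\hat x)$ on the old central cell. We may also assume that the first measurement is accurate, so that $v=\hat v-\eta_m\le f(\hat x)$.

If $\rho<s$, a call for a part with no relevant attribute sees the constant function $f(\hat x)$. By Lemma 3(b), the probability that any such call succeeds is at most $sM_me^{-2m}\le2se^{-m}$. Exclude this event and distinguish three cases.

*Case 1: some bucket $B_i$ has no relevant attribute.* If $\rho<s$, none of its parts succeeds, and the test fails. If $\rho=s$, cell $z^{(i)}$ has constant mean $f(\hat x)$. By Lemma 3(a), it is certified with probability at most $e^{-m}$.

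*Case 2: every bucket has a relevant attribute, and some bucket has two.* Then $\rho<s$, so the buckets are split. Both attributes remain only if they fall in the same part, which has probability $1/M_m\le e^{-m}$.

*Case 3: the candidate is separating.* It is then not good, so its central cell is suboptimal. By separation, every setting of the relevant attributes occurs in some cell. Hence some cell $z\ne\hat z$ contains an optimal arm, and its mean function depends on at most $s-\rho$ attributes. This is the function seen by the call for $z$, or, if $z=z^{(i)}$ and $\rho<s$, by the call for the part of $B_i$ containing the relevant attribute. That call must succeed for the test to pass. By Lemma 3(a), this has probability at most $e^{-m}$. ∎

**Lemma 6** (Survival). *The candidate held at the end of epoch $m$ is good with probability at least $1-e^{-m^2/2+Cm}$. If $g$ is regular, the same holds with "sound" in place of "good".*

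*Proof.* Let $F_m$ be the event that this candidate has been unsound ever since it was built. Suppose it was built in epoch $j\le m$. It then passed the tests of epochs $j+1,\dots,m$.

Buckets only shrink, so relevant attributes leave them in at most $s$ of these epochs. There are at most $(m+1)^s$ choices for the set of such epochs. Apply Lemma 4 to epoch $j$ and Lemma 5(b) to each test outside this set. Since $\sum_{l=j+1}^ml\ge(m^2-j^2)/2$,
$$\mathbb P(F_m)\le\sum_{j\le m}Ce^{-\kappa j^3}(m+1)^s\,C^m\,e^{sm}\,e^{-(m^2-j^2)/2}\le e^{-m^2/2+Cm}.$$

The arm $\hat x$ does not change during the life of a candidate. So if $\hat x$ is suboptimal, $F_m$ occurs. If $\hat x$ is optimal but the candidate is not good, then $f$ is not constant on the central cell. Such a candidate was just built or has just passed a test, which has probability at most $Ce^{-\kappa m^3}$ by Lemmas 4 and 5(a). This proves the first statement.

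Now let $g$ be regular. A good candidate has every relevant attribute inside its buckets, because changing one in an optimal arm destroys optimality. Suppose that a candidate is sound after its buckets shrink. Before shrinking, its central cell was no larger and each bucket contained the same single relevant attribute, so it was already sound.

An unsound candidate therefore stays unsound for the rest of its life. It remains to count candidates that become unsound after being built. A sound candidate that keeps all relevant attributes in its buckets stays sound. If it loses one, $f$ is not constant on the new central cell. By Lemma 5(a), a candidate thus passes the test of epoch $j$ while changing from sound to unsound with probability at most $Ce^{-\kappa j^3}$. The displayed sum applies again, with $j$ now the first epoch at the end of which the candidate is unsound. This proves the second statement. ∎

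**Proof of Theorem 2.** If epoch $m\ge2$ starts by time $T$, then $L_{m-1}\le T$. Hence $m\le m_T$ for a deterministic $m_T=(1+o(1))\sqrt{2\log T}$. It suffices to bound the regret of the complete epochs $1,\dots,m_T$.

*Exploitation.* By Lemma 6, the final steps of all epochs have total expected regret at most $C\sum_mL_me^{-m^2/2+Cm}<\infty$.

*Epochs starting with a wrong candidate.* Testing and building use at most $e^{Cm}$ pulls in epoch $m$. By Lemma 6, their total expected regret over epochs that start without a good candidate is bounded by a constant. For regular $g$, the same holds for epochs that start without a sound candidate.

*Epochs starting with a good candidate.* Calls for parts with no relevant attribute pull only optimal arms. There are at most $c^s+s$ other calls, each using at most $m^2$ pulls. Measurements use $O(m^7)$ pulls. Testing and building therefore cost at most $Cm^7$. Summing up to $m_T$ proves the bound $O(\log^4T)$.

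*Epochs starting with a sound candidate, for regular $g$.* Here $\rho=r$, so the calls use $k$-probes. After relabelling the buckets, cell $z$ has constant mean $g(z)$. For each $z\ne z_*$, exactly one call pulls arms whose relevant attributes equal $z$. All other calls, and the measurement of $\hat x$, have zero regret.

Fix $\delta>0$. By Lemma 3(b,c), for large $m$ the following hold together with probability $1-O(m^{-10})$:

- all measurements are accurate;
- for every $z\ne z_*$, the corresponding call succeeds within $(1+\delta)m/I_k(g(z),\mu_*)$ pulls;
- no part without a relevant attribute succeeds.

On this event the new candidate is sound, so step 4 has zero regret and passes. On the complement the cost is at most $Cm^7$. The expected cost of testing and building is thus at most $(1+\delta)C_\infty(g)\,m+O(m^{-3})$.

Adding the contributions,
$$\mathcal R(T,g,d)\le(1+\delta)\,C_\infty(g)\,\frac{m_T(m_T+1)}2+K_\delta,$$
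where $K_\delta$ is independent of $T$ and $d$. Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

**Proof of Proposition 1.** We combine subsampling [de Heide et al., 2021], the $q$-fold reduction of exploration [Pesquerel et al., 2021] and KL-UCB indices [Cappé et al., 2013].

Let $n=\lceil\sqrt{\log T\,\log(2d_T)}\rceil$, so that $\log(2d_T)=o(n)$ and $n=o(\log T)$. There is a list of $n$ arms in which every pattern on every $s$ attributes occurs between $(1-\varepsilon_T)nc^{-s}$ and $(1+\varepsilon_T)nc^{-s}$ times, with $\varepsilon_T=C\sqrt{\log(2d_T)/n}\to0$. Indeed, a uniformly random list has this property with positive probability, by Hoeffding's inequality and a union bound.

Treat repeated entries as separate arms. For large $T$, put $q=(1-\varepsilon_T)nc^{-s}$ and $\theta=(\log T)/q$, which tends to infinity. Pull each listed arm once. Afterwards pull an arm maximizing
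$$U_a=\sup\big\{y:\ N_a\,\mathrm{kl}(\hat\mu_a,y)\le\theta+\log(N_a(N_a+1))\big\},$$
where $N_a$ and $\hat\mu_a$ are its number of pulls and its empirical mean.

Attach an independent reward sequence to each listed arm. By (1) and a sum over sample sizes, the index of an optimal arm falls below $\mu_*$ at some sample size with probability at most $e^{-\theta}$. There are at least $q$ optimal arms. So, except with probability $e^{-q\theta}=1/T$, some index always remains at least $\mu_*$. The exceptional event contributes $O(1)$ to the regret.

Outside it, an arm of mean $u<\mu_*$ is pulled again only when its index is at least $\mu_*$. Fix $\eta>0$ with $\eta<\min(1,\mu_*-u)$. By (1), the expected number of sample sizes at which its average exceeds $u+\eta$ is $O(\eta^{-2})$. At any other sample size $N$, an index of at least $\mu_*$ requires
$$N\,\mathrm{kl}(u+\eta,\mu_*)\le\theta+\log(N(N+1)).$$
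Since $\theta\to\infty$ and $\eta$ is arbitrary, the expected number of such pulls is at most $(1+o(1))\theta/\mathrm{kl}(u,\mu_*)$.

Each pattern $z\in[c]^r$ occurs in at most $(1+\varepsilon_T)nc^{-r}=(1+o(1))c^kq$ listed arms. Summing over $z$ and using $q\theta=\log T$ completes the proof. ∎
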